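# When Row Normalization Is a Preconditioner: Upper and Lower Bounds under Pointwise Row Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-normalized optimizers such as RMNP rest on the hypothesis that a layer's Hessian resembles $\mathrm{diag}(\lambda)\otimes I$, but RMNP's convergence guarantees never use it. We study this hypothesis in its pointwise form: at each $m\times n$ weight matrix, the Hessian is within a factor $\kappa$ of some $\mathrm{diag}(\lambda)\otimes I_n$. The row scales $\lambda$ are unknown and may change from point to point.

For $n\ge2$ and an $L$-smooth, $\mu$-strongly convex loss, we prove that row normalization with a sign-based search over row step sizes reaches relative error $\epsilon$ after $e^{O(\kappa^{3/2})}\log(2L/\mu)\log(1/\epsilon)$ exact or sufficiently accurate gradients. The bound is independent of $m$ and $n$, and the overhead is $O(mn)$ per gradient. The proof rests on a rigidity theorem that turns the pointwise hypothesis into a global inequality. For non-convex losses that satisfy the hypothesis after adding $\rho I$ to the Hessian, with $n\ge2$ and exact gradients, $\rho$ replaces $L$ in the complexity, up to logarithms and a function of $\kappa$.

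Two lower bounds show that the restrictions are necessary, even for randomized algorithms that see the Hessian. For $n\ge2$, a factor $e^{\Omega(\sqrt\kappa)}$ is unavoidable. For $n=1$, the coordinatewise case, every $\kappa>1$ admits instances that need a positive power of $m$ and of $L/\mu$ queries. If the scales do not move, the factor is $O(\kappa^2)$ for every $n$.

## 1 Introduction

Muon [1] orthogonalizes the momentum of each weight matrix. Deng et al. [2] replace this operation by row normalization, which lowers the cost of a step to $O(mn)$. Their method, RMNP (Algorithm 1), is derived from the near block-diagonal structure of Transformer Hessians [3, 4, 5] and uses a preconditioner of the form $\mathrm{diag}(\lambda)\otimes I_n$.

Deng et al. argue that worst-case analysis over smooth functions cannot explain why such a method works, since it ignores the structure of the Hessian. Their own theorems, as they note, are of this worst-case kind. This leaves a basic question open:

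> *If the Hessian has the shape of RMNP's preconditioner at every point, can a cheap first-order method converge as though the differences between row scales were absent?*

The difficulty is that the scales move. The curvature of a row depends on its own weights and on those of other rows, so no single preconditioner need be good everywhere. The guarantees for learned preconditioners [6, 7, 8] compare with one fixed matrix and do not cover this situation.

We show that the answer depends on the length of a row. It is yes for rows with at least two entries, and no for rows with one entry. The positive result is achieved by Row-Search Normalized Preconditioning (RSNP, Algorithm 2). It keeps the row-normalized direction, drops momentum, and gives each row its own step size. Below, $\mathrm{RN}$ divides each nonzero row by its Euclidean norm and leaves zero rows unchanged.

**Algorithm 1: RMNP [2], one step**

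1. $V\leftarrow\beta V+(1-\beta)\nabla f(W)$
2. $W\leftarrow W-\eta\,\mathrm{RN}(V)$

**Algorithm 2: RSNP, one round** (parameters $\alpha$, $N$, $L$)

1. $G\leftarrow\nabla f(W)$, $\ D\leftarrow\mathrm{RN}(G)$, $\ \eta_i^1\leftarrow\|G_i\|/L$ for every row $i$
2. **for** $k=1,\dots,2N$:
   - $G^k\leftarrow\nabla f\big(W-\mathrm{diag}(\eta^k)D\big)$
   - $\eta_i^{k+1}\leftarrow(1+\alpha)\eta_i^k$ if $\langle G^k_i,D_i\rangle>0$, and $\eta_i^{k+1}\leftarrow(1-\alpha)\eta_i^k$ otherwise
3. $W\leftarrow W-\mathrm{diag}\big(\frac1{2N}\sum_{k=1}^{2N}\eta^k\big)D$

**Table 1.** Exact queries needed to divide the optimality gap by 3, for an $L$-smooth, $\mu$-strongly convex loss.

| Row scales | Row length | Result | Queries |
|---|---|---|---|
| no assumption | any | accelerated gradient descent | $O(\sqrt{L/\mu})$ |
| fixed | $n=1$ | [6] | $O(\sqrt m\,\kappa+m\log(2L/\mu))$ |
| fixed | any | Theorem 4.4 | $O(\kappa^2\log(2L/\mu))$ |
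| moving | $n\ge2$ | Theorem 4.4 | $e^{O(\kappa^{3/2})}\log(2L/\mu)$ |
| moving | $n\ge2$ | Theorem 4.8 | at least $e^{c\sqrt\kappa}$ on hard instances, for large $\kappa$ |
| moving | $n=1$ | Theorem 4.8 | at least $\max\{m,L/\mu\}^{c(\kappa-1)}$ on hard instances, for $1<\kappa\le3$ |

The contributions are the following.

- **From a pointwise hypothesis to a global one.** For $n\ge2$, the hypothesis limits how fast the scales can move, with constants that depend only on $\kappa$ (Theorem 3.1). No bound on third derivatives is assumed.

- **Dimension-free convergence.** For $n\ge2$, RSNP converges linearly on strongly convex losses, and $L/\mu$ enters only through a logarithm (Theorem 4.4). A proximal version handles non-convex losses with exact gradients. For fixed $\kappa\ge3$ it is optimal in high dimension up to logarithms (Theorem 4.6).

- **Lower bounds.** No such linear rate holds for $n=1$. For $n\ge2$, the dependence on $\kappa$ cannot be polynomial (Theorem 4.8).

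The paper is theoretical. Our hypothesis requires well-conditioned diagonal blocks as well as weak coupling between rows. It is stronger than what has been measured in Transformers.

## 2 Related Work

**Row Normalization and Hessian Structure.** Near block-diagonal Hessians are documented and analyzed in [3, 5], and Adam-mini [4] uses this structure to assign one learning rate per block. A follow-up to RMNP [9] studies the gradient's Gram matrix at initialization. Zhang and Lin [10] show that normalizing rows after orthogonalization can worsen Muon's worst-case rate. Das et al. [11] quantify the preconditioning effect of Adam on quadratics with diagonal or diagonally dominant Hessians. Ma et al. [12] prove preconditioning benefits for Muon in specific matrix problems.

**Learning a Preconditioner.** Kunstner et al. [6] compete with the best fixed diagonal preconditioner, losing the square root of the dimension. Gao et al. [7] approach its rate asymptotically by online learning. For quadratics, Jambulapati et al. [8] compute a near-optimal diagonal preconditioner in the time of $\tilde O(\kappa^{3/2})$ matrix–vector products. Relative smoothness [13] allows moving curvature, but the algorithm must be given a reference function.

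**Origins of the Techniques.** The sign rule in Algorithm 2 is that of Rprop [14], applied to rows at a fixed base point. The argument that a multiplicatively updated variable cannot grow in most iterations comes from width-independent algorithms for packing programs [15, 16].

For a single row, Theorem 3.1 is a quantitative form of a known phenomenon. Gradients with bounded pointwise distortion are quasisymmetric in dimension at least two [17, 18]. We extend this to many rows whose scales move independently.

Our lower bounds follow the hidden-chain strategy of [19, 20]. The new ingredient is a chain whose Hessian is nearly block-diagonal everywhere.

## 3 Method

### 3.1 Row Conditioning and the RSNP Preconditioner

Write $U_i$ for the $i$-th row of $U\in\mathbb R^{m\times n}$. A quadratic form $H$ on $\mathbb R^{m\times n}$ is **$\kappa$-row-conditioned** if there are scales $\lambda_1,\dots,\lambda_m\ge0$ such that

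$$
\sum_i\lambda_i\|U_i\|^2\le H[U,U]\le\kappa\sum_i\lambda_i\|U_i\|^2\qquad\text{for all }U. \tag{1}
$$

These forms make up a closed convex cone $\mathcal K_\kappa$. In particular, averages of such forms stay in $\mathcal K_\kappa$.

Condition (1) combines the two approximations behind RMNP. Suppose that $H$ lies between $1-\delta$ and $1+\delta$ times its row-block-diagonal part, and that each diagonal block has condition number at most $\kappa_0$. Then (1) holds with $\kappa=\kappa_0(1+\delta)/(1-\delta)$.

For an example with moving scales, let $1<p\le2$ and consider

$$
\Big(1+\sum_{i\in S}a_i\|W_i-C_i\|^2\Big)^{p/2},\qquad a_i>0 .
$$

Its Hessian lies in $\mathcal K_{1/(p-1)}$ everywhere. The same holds for any positive combination of such terms, with arbitrary weights, centers and overlapping groups $S$.

A common step size cannot guarantee good progress in one step, even when $\kappa=1$. Take $f(W)=\frac L2\|W_1\|^2+\frac\mu2\|W_2\|^2$ at a point where the two gradient rows are orthonormal. Row normalization and orthogonalization return the same direction there. The best step along it removes at most a $4\mu/L$ fraction of the gap.

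RSNP therefore searches for $m$ step sizes, using each gradient to update all of them. These searches interfere: one row may shrink its step only because other rows overshot. The next result controls this interference.

### 3.2 Analysis of Row-Conditioned Losses

Define the Bregman divergence

$$
B_W(U)=f(W+U)-f(W)-\langle\nabla f(W),U\rangle .
$$

We write $|V|\le\alpha|U|$ when $\|V_i\|\le\alpha\|U_i\|$ for every row $i$.

**Theorem 3.1 (Rigidity).** *Let $n\ge2$, and let $f$ be $C^2$ with $\nabla^2f(W)\in\mathcal K_\kappa$ for every $W$. Put $K=\exp(\frac\pi2\sqrt{\kappa-1})$. For all $W,U,V$ and $0<\alpha\le K^{-2}$,*

$$
|V|\le\alpha|U|\quad\Longrightarrow\quad B_W(V)\le(K^2\alpha)^{1+1/\kappa}B_W(U).
$$

The exponent exceeds one. Consequently,

$$
|V|\le\alpha|U|\quad\Longrightarrow\quad B_W(V)\le\frac\alpha8B_W(U) \tag{2}
$$

whenever

$$
0<\alpha\le\alpha_\kappa:=8^{-\kappa}\exp\!\big(-\pi(\kappa+1)\sqrt{\kappa-1}\big). \tag{3}
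$$

Inequality (2) is the only consequence of row conditioning that the convergence proof uses.

The two sides of (2) involve Hessians along different segments, whose scales appear unrelated. We relate them by rotating every row, an operation that preserves $\sum_i\lambda_i\|U_i\|^2$ for all $\lambda$ at once. A row of length one cannot be rotated continuously. Indeed, every convex $C^2$ function of one variable satisfies (1) with $\kappa=1$.

## 4 Convergence and Lower Bounds

### 4.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for weight matrices, and the operator norm for Hessians. We write $f^*=\inf f$ and $\Delta=f(W_0)-f^*$, where $W_0$ is the starting point. A subscript $t$ counts rounds or stages, and a subscript $i$ selects a row. A *local oracle* reveals $f$ on an arbitrarily small neighborhood of the query, and hence all its derivatives there.

### 4.2 Assumptions

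**Assumption 4.1 (Curvature Range).** The loss $f:\mathbb R^{m\times n}\to\mathbb R$ is $C^2$, and $\mu I\preceq\nabla^2f(W)\preceq LI$ for all $W$, with $\mu>0$.

**Assumption 4.2 (Row Conditioning).** One of the following holds.

**(a)** *Moving scales:* $\nabla^2f(W)\in\mathcal K_\kappa$ for every $W$.

**(b)** *Fixed scales:* (1) holds for every $\nabla^2f(W)$ with the same $\lambda$.

In both cases the scales are unknown to the algorithm.

**Assumption 4.3 (Gradient Accuracy).** Every returned gradient is within distance $\nu\ge0$ of the true gradient. The errors may be adversarial.

### 4.3 Main Results

**Theorem 4.4 (Linear Convergence).** *Suppose Assumptions 4.1 and 4.3 hold, together with either*

- *Assumption 4.2(a), $n\ge2$ and $0<\alpha\le\alpha_\kappa$; or*
- *Assumption 4.2(b), $n\ge1$ and $0<\alpha\le1/(8\kappa)$.*

*If $N\ge3\alpha^{-1}\log(12L/\mu)$, then after $t$ rounds of Algorithm 2,*

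$$
f(W_t)-f^*\le\max\Big\{\Big(1-\frac\alpha{100}\Big)^t\Delta,\ \frac{10^8\nu^2}{\alpha^2\mu}\Big\}.
$$

**Remark 4.5 (Complexity for Theorem 4.4).** A round uses $2N+1$ gradients and $O(mn)$ further operations per gradient. For $\epsilon\le1/2$ and $\nu\le10^{-4}\alpha\sqrt{\mu\epsilon\Delta}$, a gap of $\epsilon\Delta$ is reached after

$$
O\big(\alpha^{-2}\log(2L/\mu)\log(1/\epsilon)\big)
$$

gradients. With the largest admissible $\alpha$, the factor $\alpha^{-2}$ is $e^{O(\kappa^{3/2})}$ for moving scales and $O(\kappa^2)$ for fixed scales. The required gradient accuracy does not depend on $L$.

The next theorem allows negative curvature. It also allows a part of the Hessian, of size about $\rho$, to have no structure at all.

**Theorem 4.6 (Non-Convex Convergence).** *Let $n\ge2$ and $0<\rho\le L$. Let $f$ be $C^2$ and bounded below, with*

$$
\nabla^2f(W)\preceq LI\quad\text{and}\quad\nabla^2f(W)+\rho I\in\mathcal K_\kappa\qquad\text{for every }W.
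$$

*With exact gradients, applying Algorithm 2 to a sequence of proximal problems finds a point with $\|\nabla f\|\le\epsilon$ after*

$$
O\Big(\alpha_\kappa^{-2}\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\log^2\frac{3L}\rho\Big)
$$

*gradient evaluations.*

**Remark 4.7 (Complexity for Theorem 4.6).** Suppose that each Hessian is within $\rho/2$, in operator norm, of some $\mathrm{diag}(\lambda(W))\otimes I_n$ with $\lambda(W)\ge0$. The hypothesis then holds with $\kappa=3$, so $\alpha_\kappa$ is an absolute constant. Only the distance of the Hessian from RMNP's shape enters polynomially.

The term $\rho\Delta/\epsilon^2$ is optimal for $\kappa\ge3$. The class contains every $C^2$ function that is bounded below and has $\|\nabla^2f\|\le\rho/2$. In sufficiently high dimension, every randomized algorithm needs $\Omega(\rho\Delta/\epsilon^2)$ queries on these functions [20].

**Theorem 4.8 (Lower Bounds).** *There is an absolute constant $C$ with the following property. Consider either setting below, with $T$ sufficiently large in terms of the fixed parameter.*

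**(a)** *$n=1$, $\kappa\in(1,3]$ is fixed, and $Q=T^{C/(\kappa-1)}$.*

**(b)** *$n\ge2$ is fixed, $\kappa=C\log^2T$, and $Q=T^C$.*

*There are $m,L,\mu$ with $\max\{m,L/\mu\}\le Q$, and a distribution over $C^\infty$ losses satisfying Assumptions 4.1 and 4.2(a), for which the following holds. For every randomized algorithm making $T$ queries $W^1,\dots,W^T$ to an exact local oracle, with probability at least $9/10$,*

$$
\min_{s\le T}f(W^s)-f^*\ge\tfrac13\big(f(0)-f^*\big).
$$

**Remark 4.9 (Consequences of Theorem 4.8).** Part (a) excludes every bound of the form $C(\kappa)\,\mathrm{polylog}(m,L/\mu)$ for $n=1$, however close $\kappa>1$ is to one. At $\kappa=1$ the loss is separable, and parallel bisection solves it.

Part (b) gives $T\ge e^{c\sqrt\kappa}$ on instances with $\log(mL/\mu)=O(\sqrt\kappa)$. Thus the best possible factor in Theorem 4.4 for moving scales lies between $e^{\Omega(\sqrt\kappa)}$ and $e^{O(\kappa^{3/2})}$.

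The oracle reveals the local scales, so both obstructions come from their movement alone.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 4.4 Comparison with Related Work

With exact gradients and no momentum, the Frobenius-smoothness guarantee of [2] is $O(mL\Delta/\epsilon^2)$. Gradient descent gives $O(L\Delta/\epsilon^2)$. Accelerated proximal methods use the bound $\nabla^2f\succeq-\rho I$ to obtain a leading term $\tilde O(\sqrt{L\rho}\,\Delta/\epsilon^2)$ [21]. Under its structural hypothesis, Theorem 4.6 removes the remaining power of $L$.

For fixed scales, Theorem 4.4 removes the dimension from the guarantee of [6], at the price of an extra factor $\kappa\log(2L/\mu)$. Unlike [8], it is not restricted to quadratics. For moving scales, the best fixed preconditioner can have an arbitrarily large condition number while $\kappa$ stays bounded. The comparators used in [6, 7, 8] then give no bound in terms of $\kappa$.

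## 5 Conclusion

For rows with at least two entries, a Hessian that has RMNP's shape at every point permits dimension-free optimization, with only logarithmic dependence on the spread of the row scales. Row normalization with row-wise step sizes achieves this. The corresponding statement for single coordinates is false, so the row-wise and coordinatewise hypotheses lead to different worst-case complexities.

We have not determined the exact exponent of $\kappa$, and our constants are far from practical. It also remains open whether RMNP itself, with momentum and one learning rate for all rows, admits a comparable guarantee.

## Appendix A: Proof of the Upper Bounds

### A.1 Proof of Lemmas

In the first two lemmas, assume the hypotheses of Theorem 3.1, fix $W$, and write $B=B_W$. This function is convex and nonnegative, and $B(0)=0$.

**Lemma A.1 (Rotation).** *If $|V|\le|U|$, then $B(V)\le B(KU)$.*

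*Proof.* A product of balls is the convex hull of the product of their boundary spheres. By convexity we may therefore assume that $\|V_i\|=\|U_i\|$ for all $i$.

Since $n\ge2$, we can rotate each $V_i$ to $U_i$ during the time interval $[0,\pi]$, at angular speed at most one. Multiply this path by $e^{\omega s}$, where $\omega=\frac12\sqrt{\kappa-1}$. The resulting path $X(s)$ runs from $V$ to $KU$ and satisfies

$$
X'=\omega X+X^\perp,\qquad X_i^\perp\perp X_i,\qquad\|X_i^\perp\|\le\|X_i\|.
$$

At a given time, let $H=\int_0^1\nabla^2f(W+uX)\,du\in\mathcal K_\kappa$. Let $\Lambda$ be the corresponding form on the left of (1). Then $0\preceq H-\Lambda\preceq(\kappa-1)\Lambda$ and $\Lambda[X,X^\perp]=0$. By Cauchy–Schwarz and the AM–GM inequality,

$$
|H[X,X^\perp]|=|(H-\Lambda)[X,X^\perp]|\le\sqrt{(H-\Lambda)[X,X]\cdot(\kappa-1)\Lambda[X,X]}\le\omega H[X,X].
$$

Since $\nabla B(X)=HX$, we get $\frac d{ds}B(X(s))=\omega H[X,X]+H[X,X^\perp]\ge0$. ∎

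**Lemma A.2 (Growth).** *Let $U^\perp$ have rows orthogonal to those of $U$ and of the same lengths. Put*

$$
U^\theta=U\cos\theta+U^\perp\sin\theta,\qquad\bar B(s)=\frac1{2\pi}\int_0^{2\pi}B(sU^\theta)\,d\theta .
$$

*Then $\bar B(\tau s)\le\tau^{1+1/\kappa}\bar B(s)$ for $s>0$ and $0<\tau\le1$.*

*Proof.* Let $H_\theta=\nabla^2f(W+sU^\theta)$ and $\dot U^\theta=\partial_\theta U^\theta$. The function $\partial_\theta^2B(sU^\theta)$ averages to zero over a period, and $\partial_\theta^2U^\theta=-U^\theta$. Hence

$$
\bar B'(s)=\frac s{2\pi}\int_0^{2\pi}H_\theta[\dot U^\theta,\dot U^\theta]\,d\theta .
$$

The matrices $\dot U^\theta$ and $U^\theta$ have the same row lengths. So (1) gives $H_\theta[\dot U^\theta,\dot U^\theta]\le\kappa H_\theta[U^\theta,U^\theta]$, and therefore $\bar B'(s)\le\kappa s\bar B''(s)$.

Thus $s^{-1/\kappa}\bar B'(s)$ is nondecreasing, and

$$
\bar B(\tau s)=\tau\int_0^s\bar B'(\tau u)\,du\le\tau^{1+1/\kappa}\bar B(s).\qquad∎
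$$

**Lemma A.3 (One Round).** *Suppose Assumptions 4.1 and 4.3 hold, (2) holds at every base point with some $\alpha\in(0,1/8]$, and $N\ge3\alpha^{-1}\log(12L/\mu)$. Let $\Gamma>0$ satisfy*

$$
f(W)-f^*\le\Gamma,\qquad\nu\le10^{-4}\alpha\sqrt{\mu\Gamma}.
$$

*Then one round of Algorithm 2 from $W$ returns $W^+$ with $f(W^+)-f^*\le(1-\alpha/100)\Gamma$.*

*Proof.* Let $G$ and $G^k$ denote the returned gradients. Put $r=\sqrt{\Gamma/\mu}$ and $\zeta=\nu r\le10^{-4}\alpha\Gamma$. Let $W+X$ be the minimizer, so that $\|X\|\le\sqrt2\,r$. Define

$$
\begin{aligned}
U^k&=-\mathrm{diag}(\eta^k)D, & P_k&=f(W)-f(W+U^k)+36\zeta,\\
A_k&=\sum_i\eta_i^k\,|\langle G_i^k,D_i\rangle|, & E_k&=B_{W+U^k}(-U^k).
\end{aligned}
$$

Rows with $G_i=0$ have $\eta_i^k=0$ throughout. Hence $\|U_i^k\|=\eta_i^k$ for all $i$ and $k$.

*Step 1: the search is stable.* We show by induction that $P_k\ge0$. Since $U^1=-G/L$, smoothness gives $f(W+U^1)\le f(W)+\nu^2/(2L)\le f(W)+\zeta$. So $P_1\ge0$.

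Suppose $P_k\ge0$. Then $f(W+U^k)-f^*\le2\Gamma$, so $\|U^k-X\|\le2r$ and $\|U^k\|\le4r$. It follows that

$$
E_k=f(W)-f(W+U^k)+\langle\nabla f(W+U^k),U^k\rangle\le P_k+A_k-32\zeta. \tag{4}
$$

The sign rule gives $\langle G^k,U^{k+1}-U^k\rangle=-\alpha A_k$ and $|U^{k+1}-U^k|\le\alpha|U^k|$. Apply (2) at $W+U^k$, with $-U^k$ as the larger displacement, and then use (4):

$$
P_{k+1}\ge P_k+\alpha A_k-4\alpha\zeta-\frac\alpha8E_k\ge\Big(1-\frac\alpha8\Big)P_k+\frac{7\alpha}8A_k. \tag{5}
$$

This completes the induction.

*Step 2: progress controls the divergences.* Let $S=\sum_{k=1}^{2N}P_k$. Some $j\in\{N+1,\dots,2N\}$ has $P_j\le S/N$. Summing (5) over $k<j$ gives

$$
\frac{7\alpha}8\sum_{k\le N}A_k\le\frac SN+\frac\alpha8S .
$$

Since $\alpha N\ge4/3$, we obtain $\sum_{k\le N}A_k\le S$. By (4), and by convexity of $f$,

$$
\sum_{k\le N}E_k\le2S,\qquad f(W^+)\le f(W)+36\zeta-\frac S{2N}. \tag{6}
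$$

If $f(W)-f^*\le\Gamma/2$, the second inequality proves the lemma. From now on assume $f(W)-f^*>\Gamma/2$.

*Step 3: shrinking important rows forces a large divergence.* Give row $i$ the weight $w_i=\|G_i\|\|X_i\|$, and put $Z=\sum_iw_i$. Then

$$
Z\ge-\langle G,X\rangle\ge f(W)-f^*+B_W(X)-2\zeta .
$$

So $Z\ge0.49\,\Gamma$ and $Z\ge B_W(X)$.

Let $I_k=\{i:\langle G_i^k,D_i\rangle\le0\}$ be the rows that shrink at iteration $k$, and let $w(I_k)$ be their total weight. Define $V_i=-\alpha\|X_i\|D_i$ for $i\in I_k$, and $V_i=0$ otherwise. Then

$$
|V|\le\alpha|X|,\qquad\langle G^k-G,V\rangle\ge\alpha\,w(I_k).
$$

Expanding the inequality $B_{W+U^k}(V-U^k)\ge0$ gives

$$
\langle\nabla f(W+U^k)-\nabla f(W),V\rangle\le B_W(V)+E_k .
$$

By (2), $B_W(V)\le\alpha Z/8$. The two gradient errors contribute at most $2\nu\|V\|\le3\alpha\zeta$. Hence

$$
E_k\ge\alpha\Big(w(I_k)-\frac Z8-3\zeta\Big). \tag{7}
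$$

*Step 4: important rows must shrink often.* Let $N_i$ be the number of $k\le N$ with $i\in I_k$. For $\alpha\le1/8$ we have $\log(1+\alpha)\ge\frac{15}{16}\alpha$ and $\log(1-\alpha)\ge-\frac87\alpha$. So each row with $w_i>0$ satisfies

$$
\log\big(\eta_i^{N+1}/\eta_i^1\big)\ge\alpha(0.9N-2.1N_i).
$$

On the other hand, Jensen's inequality and $\eta_i^1=\|G_i\|/L$ give

$$
\sum_{i:w_i>0}\frac{w_i}Z\log\frac{\eta_i^{N+1}}{\eta_i^1}\le\log\frac{L\|X\|\|U^{N+1}\|}Z\le\log\frac{12L}\mu\le\frac{\alpha N}3 .
$$

Comparing the two bounds yields $\sum_{k\le N}w(I_k)=\sum_iw_iN_i\ge NZ/4$.

Summing (7) and using (6), we get $S/(2N)\ge\alpha Z/32-\zeta$. Therefore

$$
f(W^+)\le f(W)-\frac{\alpha Z}{32}+37\zeta\le f(W)-\frac{\alpha\Gamma}{100}.\qquad∎
$$

### A.2 Proof of Theorems

**Proof of Theorem 3.1.** For every $\theta$, Lemma A.1 gives $B(V)\le B(K\alpha U^\theta)$ and $B(U^\theta/K)\le B(U)$. Average over $\theta$ and apply Lemma A.2:

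$$
B(V)\le\bar B(K\alpha)\le(K^2\alpha)^{1+1/\kappa}\bar B(1/K)\le(K^2\alpha)^{1+1/\kappa}B(U).
$$

The coefficient is at most $\alpha/8$ exactly when $\alpha\le8^{-\kappa}K^{-2\kappa-2}=\alpha_\kappa$. Since $\alpha_\kappa\le K^{-2}$, this also proves (2). ∎

**Proof of Theorem 4.4.** For moving scales, (2) follows from Theorem 3.1. For fixed scales, $|V|\le\alpha|U|$ implies

$$
B_W(V)\le\frac\kappa2\sum_i\lambda_i\|V_i\|^2\le\kappa\alpha^2B_W(U),
$$

so (2) holds for $\alpha\le1/(8\kappa)$.

Let $\Gamma_t$ be the claimed bound. It satisfies $\nu\le10^{-4}\alpha\sqrt{\mu\Gamma_t}$ and $(1-\alpha/100)\Gamma_t\le\Gamma_{t+1}$. The theorem follows from Lemma A.3 by induction. If $\Gamma_0=0$, the method starts at the minimizer with exact gradients and stays there. ∎

**Proof of Theorem 4.6.** At stage $t$, define $F_t(W)=f(W)+\rho\|W-W_t\|^2$. Its Hessian lies in $\mathcal K_\kappa$ and between $\rho I$ and $3LI$. Let $\Gamma_t=F_t(W_t)-\min F_t$.

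Obtain $W_{t+1}$ by running $\lceil100\alpha_\kappa^{-1}\log(3L/\rho)\rceil$ rounds of Algorithm 2 on $F_t$ from $W_t$, with $\alpha=\alpha_\kappa$. By Theorem 4.4,

$$
F_t(W_{t+1})-\min F_t\le\frac\rho{3L}\Gamma_t .
$$

Writing $\delta_t=\|W_{t+1}-W_t\|$, we deduce

$$
f(W_t)-f(W_{t+1})\ge\rho\delta_t^2+\tfrac23\Gamma_t,\qquad\|\nabla F_t(W_{t+1})\|^2\le2\rho\Gamma_t .
$$

Since $\nabla f(W_{t+1})=\nabla F_t(W_{t+1})-2\rho(W_{t+1}-W_t)$,

$$
\|\nabla f(W_{t+1})\|^2\le4\rho\Gamma_t+8\rho^2\delta_t^2\le8\rho\big(f(W_t)-f(W_{t+1})\big).
$$

Summing shows that one of the first $1+\lfloor8\rho\Delta/\epsilon^2\rfloor$ stages ends with gradient norm at most $\epsilon$. Each stage uses $O(\alpha_\kappa^{-2}\log^2(3L/\rho))$ gradients. ∎

## Appendix B: Proof of the Lower Bounds

The hard loss is built from the conductance of an electrical ladder. Each link is controlled by a secret row. A few consecutive weak links screen off everything behind them, so the secret rows must be found in sequence.

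Set $q=(\kappa-1)/(\kappa+1)$ in case (a), and $q=1/2$ in case (b). Define

$$
d=T^2,\qquad Y=d^{3/q},\qquad\mu_0=\frac1{dY^2},\qquad\gamma=\frac{q\mu_0}4,\qquad R=\frac T\gamma,\qquad m=d+\lceil160\,Td(R+1)^2\rceil .
$$

### B.1 Proof of Lemmas

Write $y=(y_1,y_\perp)\in\mathbb R^n$, where $y_\perp$ is absent if $n=1$. Let

$$
\Omega=\{y:\|y_\perp\|\le y_1/2\},\qquad s=y_1+1,\qquad z=\sqrt{s^2-\|y_\perp\|^2},\qquad\varphi=-\log z .
$$

On $\Omega$ the function $z$ is concave, so

$$
\nabla\varphi\nabla\varphi^\top\preceq\nabla^2\varphi. \tag{8}
$$

The eigenvalues of $\nabla^2\varphi$ are among $(s\pm\|y_\perp\|)^{-2}$ and $z^{-2}$. On $\Omega$ they are at most $4$, and their ratio is at most $9$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$
g(y)=q\,\chi(1/s)\,\chi\big(4\|y_\perp\|^2/s^2\big)\log z
$$

where $s>0$ and both cutoffs are nonzero, and $g(y)=0$ elsewhere. Then $g$ is smooth, $g=-q\varphi$ on $\Omega$, and $g(0)=0$. Also $e^{g(y)}\le2$ when $\|y\|\le1$.

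On the support of $g$ we have $s\ge1/2$ and $s/\sqrt2\le z\le s$. Its derivatives of order $j=1,2$ are therefore $O((1+|\log s|)/s^j)$. Hence $\|\nabla g\|^2+\|\nabla^2g\|\le a_0$ for an absolute constant $a_0$.

Outside $\Omega$, the function $-g$ need not be convex. We compensate with a convex term that is strong outside $\Omega$ and negligible along its axis.

**Lemma B.1 (Wall).** *For large $T$ there is a convex $\Phi:\mathbb R^n\to[0,\infty)$ with Lipschitz gradient, $C^2$ away from $0$, such that:*

1. *$\Phi(0)=0$ and $\Phi(Ye_1)\le1/d$.*
2. *$\nabla^2\Phi\succeq(a_0/q)I$ outside $\Omega$.*
3. *In case (a), $\|\nabla^2\Phi\|\le a_0/q$. In case (b), $\|\nabla^2\Phi\|\le T^{O(1)}$, and $\nabla^2\Phi(y)$ has condition number $O(\log^2T)$ for every $y\ne0$.*

*Proof.* In case (a), take $\Phi(y)=\frac{a_0}{2q}(-y)_+^2$.

In case (b), let $b^2=140\log d$ and $a=36a_0(b+1)^3e^{2b^2/5}$. Take

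$$
\Phi(y)=a\,\mathbb E\langle u,y\rangle_+^2,\qquad u\sim\mathcal N(-be_1,I_n).
$$

For $y\ne0$, put $\xi=\langle u,y\rangle/\|y\|$. Then $\xi\sim\mathcal N(-\tau,1)$ with $\tau=by_1/\|y\|$, and

$$
\nabla^2\Phi(y)=2a\,\mathbb P(\xi>0)\,\mathbb E[uu^\top\mid\xi>0].
$$

For $\tau\ge0$ we use the standard Gaussian tail bounds

$$
\frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,(\tau+1)}\le\mathbb P(\xi>0)\le e^{-\tau^2/2}.
$$

For $\tau<0$ we use $\mathbb P(\xi>0)\ge1/2$. In both cases the conditional density of $\xi$ is at most $b+1$, so its conditional variance is at least $1/(12(b+1)^2)$.

If $\tau\ge0$, the conditional law is a decreasing tilt of the half-normal law, so its second moment is at most $1$. If $\tau<0$, the second moment is at most $2(1+b^2)$. The component of $u$ orthogonal to $y$ is independent of $\xi$. It has identity covariance and a mean of norm at most $b$. Consequently,

$$
\frac{I}{12(b+1)^2}\preceq\mathbb E[uu^\top\mid\xi>0]\preceq3(b+1)^2I .
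$$

The condition number is at most $36(b+1)^4$, which gives item 3.

Outside $\Omega$ we have $\tau\le2b/\sqrt5$. The lower tail bound and the choice of $a$ give $\nabla^2\Phi\succeq2a_0I$, which is item 2.

Finally, $\Phi(Ye_1)\le aY^2e^{-b^2/2}=36a_0(b+1)^3d^{-2}\le1/d$ for large $T$. ∎

**Lemma B.2 (Nested Soft Extrema).** *Let $\Psi(\ell)$ be built from constants and the coordinates of $\ell$ by the two operations $(v,w)\mapsto\pm\log(e^{\pm v}+e^{\pm w})$. Then $\pi=\nabla\Psi$ is nonnegative, $\sum_j\pi_j\le1$, and*

$$
\pm\nabla^2\Psi\preceq\mathrm{diag}(\pi)-\pi\pi^\top .
$$

*Proof.* The claims hold for constants and coordinates. If $v$ and $w$ have gradients $\pi'$ and $\pi''$, their combination has gradient $\pi=p\pi'+(1-p)\pi''$ for some $p\in(0,1)$. Its Hessian is

$$
p\nabla^2v+(1-p)\nabla^2w\pm p(1-p)(\pi'-\pi'')(\pi'-\pi'')^\top .
$$

The induction step follows from the identity

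$$
p\,\pi'\pi'^\top+(1-p)\pi''\pi''^\top-p(1-p)(\pi'-\pi'')(\pi'-\pi'')^\top=\pi\pi^\top.\qquad∎
$$

### B.2 Proof of Theorem 4.8

*Step 1: the ladder.* Choose distinct row indices $\iota(1),\dots,\iota(d)$ uniformly at random, and write $y^j=W_{\iota(j)}$. Define

$$
\ell_0=3\log d-\gamma\sqrt{1+\|W\|^2},\qquad\ell_j=g(y^j)\quad(1\le j\le d),\qquad t_j=e^{\ell_j},
$$

and

$$
c_d=t_d,\qquad\frac1{c_j}=\frac1{t_j}+\frac1{1+c_{j+1}}\quad(0\le j<d).
$$

The link $t_0$ screens off the whole ladder if a query moves too many rows at once. Set

$$
h(W)=-\log(1+c_0),\qquad f_0(W)=h(W)+\sum_{i=1}^m\Phi(W_i)+\frac{\mu_0}2\|W\|^2 .
$$

*Step 2: row conditioning.* As a function of $\ell$, $\log(1+c_0)$ has the form required by Lemma B.2. Let $\pi$ be its gradient. The chain rule gives

$$
\Big|\nabla^2h[U,U]+\sum_{j=0}^d\pi_j\nabla^2\ell_j[U,U]\Big|\le\sum_{j=0}^d\pi_j\langle\nabla\ell_j,U\rangle^2. \tag{9}
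$$

Let $M$ be block-diagonal with blocks $\nabla^2\Phi(W_i)+\mu_0I$, and add $q\pi_j\nabla^2\varphi(y^j)$ to block $\iota(j)$ whenever $y^j\in\Omega$. We bound $\nabla^2f_0-M$ term by term using (9).

- An index $j\ge1$ with $y^j\in\Omega$ contributes at most $q^2\pi_j\nabla^2\varphi(y^j)$ on its row, by (8).
- An index $j\ge1$ with $y^j\notin\Omega$ contributes at most $a_0I\preceq q\nabla^2\Phi(y^j)$ on its row.
- The index $j=0$ contributes at most $(\gamma+\gamma^2)I\preceq(q\mu_0/2)I$.

Hence, almost everywhere,

$$
\pm(\nabla^2f_0-M)\preceq qM-\frac{q\mu_0}2I. \tag{10}
$$

Adding any symmetric perturbation of norm at most $q\mu_0/2$ therefore leaves $\nabla^2f_0$ between $(1-q)M$ and $(1+q)M$.

In case (a) the blocks of $M$ are scalars, and $(1+q)/(1-q)=\kappa$. In case (b) they have condition number $O(\log^2T)$. In both cases the perturbed Hessian lies in $\mathcal K_\kappa$, provided $C$ is large enough. It also lies between $\mu I$ and $LI$, where

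$$
\mu=\mu_0/2,\qquad L=2\big(\sup\|\nabla^2\Phi\|+3\big).
$$

For large $T$, both $m$ and $L/\mu$ are $T^{O(1/q)}$. Since $q\ge(\kappa-1)/4$ in case (a), they are at most $Q$.

*Step 3: exact screening.* Let $k(W)=\max\{j:\|y^j\|>1\}$, with $k(W)=0$ if there is no such $j$. Define $\hat h(W)=0$ when $\|W\|>R$. Otherwise, compute $\hat h(W)$ as we compute $h(W)$, but with $t_j=1$ for every $j>k(W)+T$. We claim that

$$
\sup|h-\hat h|\le d^3\,2^{-T}. \tag{11}
$$

If $\|W\|>R$, then $|h|\le c_0\le t_0\le d^3e^{-T}$.

Otherwise write $k=k(W)$. We may assume $k+T<d$, since nothing changes when $k+T\ge d$. In both ladders $t_j\le2$ for $j>k$, so $c_{k+T+1}\in[0,2]$. Moreover,

$$
\frac{\partial c_j}{\partial c_{j+1}}=\Big(\frac{t_j}{t_j+1+c_{j+1}}\Big)^2 .
$$

This is always at most $1$, and it is at most $1/2$ for $k<j\le k+T$. The two values of $c_0$ therefore differ by at most $2\cdot2^{-T}$, which proves (11).

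Let $\psi$ be a product of $mn$ copies of a fixed smooth, even, compactly supported density, rescaled so that $\psi$ is supported in the ball of radius $L^{-1/2}\le1/2$. The hard loss is the convolution

$$
f=\psi*(f_0+\hat h-h).
$$

Differentiating the kernel and using (11) gives

$$
\|\nabla^2(\psi*(\hat h-h))\|\le O\big((mn)^2L\big)\,d^3\,2^{-T}\le q\mu_0/2
$$

for large $T$. The gradient of $f_0$ is Lipschitz, so $\nabla^2(\psi*f_0)$ is an average of Hessians of $f_0$.

By Step 2 and the convexity of $\mathcal K_\kappa$, the $C^\infty$ function $f$ satisfies Assumptions 4.1 and 4.2(a). The symmetry of $\psi$ and (11) also give $|f-f_0|\le1$.

*Step 4: each query reveals at most $T$ secret rows.* Let $f^{[J]}$ be defined like $f$, but with $y^j$ replaced by zero in $\ell_j$ and in $k(W)$ for every $j>J$. It depends only on $\iota(1),\dots,\iota(J)$.

The functions $f$ and $f^{[J]}$ agree on the ball of radius $1/4$ around $W$ whenever

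$$
\|W\|>R+1\qquad\text{or}\qquad\|y^j\|\le\tfrac14\ \text{ for all }j>J-T. \tag{12}
$$

To see this, consider the ball of radius $3/4$ around $W$. In the first case both versions of $\hat h$ vanish there. In the second case both have the same $k\le J-T$ there, and so they use the same links.

Run the algorithm, answering its $s$-th query with $f^{[sT]}$. The query $W^s$ then depends only on the algorithm's random bits and the first $(s-1)T$ secret indices.

If $\|W^s\|\le R+1$, at most $16(R+1)^2$ of its rows have norm above $1/4$. Each remaining secret index is conditionally uniform on at least $m-d$ rows. So the probability that (12) fails with $J=sT$ for some $s\le T$ is at most

$$
\frac{16\,Td(R+1)^2}{m-d}\le\frac1{10}.
$$

Outside this event, the simulated run coincides with the run on $f$. Every query then satisfies $\|W^s\|>R+1$ or $\|y^d\|\le1/4$.

*Step 5: the remaining gap.* If $\|y^d\|\le1$, then $c_d\le2$. Since $c_j\le1+c_{j+1}$, we get $h\ge-\log(d+3)$. If $\|W\|>R$, then $h\ge-1$. The other terms of $f_0$ are nonnegative, so every query satisfies

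$$
f(W^s)\ge-\log d-2 .
$$

Now put $Ye_1$ in every secret row and zero in all other rows. Then $t_j\ge d^3$ for $j\ge1$, and $t_0\ge d^3/e$. Therefore $1/c_0\le\sum_j1/t_j\le2/d^2$. The wall terms total at most $1$, and the quadratic term equals $1/2$. Hence

$$
f^*\le-2\log d+4 .
$$

Finally, $f(0)\le1$. For large $T$,

$$
f(0)-f(W^s)\le\log d+3\le2(\log d-6)\le2\big(f(W^s)-f^*\big).
$$

Thus $f(W^s)-f^*\ge\frac13(f(0)-f^*)$ for every $s\le T$. ∎
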